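# Detection boundaries for max-type tests with a given number of contrasts, with applications to MANOVA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A max-type test rejects $d$ linear restrictions on high-dimensional means when the largest of $N$ linear contrasts is too large. We determine what the best choice of contrasts can detect, for Gaussian data whose covariance has condition number $d^{o(1)}$. For signals with i.i.d. symmetric coordinates of at most logarithmic size, one explicit index decides detectability, up to factors $d^{o(1)}$ in the index and in $\log N$. It gives the exact sparse detection boundary for each growth rate $\log N=d^\gamma$, $\gamma>0$. If $\log N=d^{o(1)}$, no contrasts improve on the boundary of the plain maximum test. With $d^{1-\beta}$ signals and $1/2<\beta<3/4$, the Ingster–Donoho–Jin boundary is reached exactly when $\gamma\ge 3/2-2\beta$. The attaining contrasts use the covariance up to a scalar, and the multiplier bootstrap calibrates them in balanced designs with group size $n\gg(\log N)^2$. For identity covariance, Bonferroni calibration needs the larger exponent $\gamma\ge1-\beta$, whatever contrasts are used.

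*Keywords:* Bootstrap, MANOVA, Detection boundary, Higher criticism

## 1. Introduction

Consider $K$ independent samples $V_{k,1},\dots,V_{k,n_k}$ from $N(\mu_k,\Sigma_k)$ on $\mathbb R^p$, with nonsingular $\Sigma_k$. Stack the means into $\mu$ and the sample means into $\bar V$. We test $G\mu=0$, where $G$ is a $d\times Kp$ matrix of rank $d$. One-way MANOVA has $d=(K-1)p$. With $n=\min_k n_k$, put
$$Y=\sqrt n\,G\bar V\sim N(\theta,\Sigma),\qquad \theta=\sqrt n\,G\mu .$$

Chakraborty and Sakhanenko (2023) multiply the stacked means by $L$ matrices whose rows annihilate the null means, and take the largest component. In a balanced design, their statistic and its bootstrap version have the form
$$T_n=\max_{j\le N}\langle a_j,Y\rangle,\qquad T_n^e=\max_{j\le N}\Big\langle a_j,\ n^{-1/2}\sum_{i=1}^n e_iG(V_i-\bar V)\Big\rangle. \tag{1}$$
Here $N=LKp$, the vector $V_i$ stacks the $i$-th observations, and the $e_i$ are i.i.d. $N(0,1)$. The test rejects when $T_n\ge Q_\alpha$, the conditional $(1-\alpha)$-quantile of $T_n^e$. The matrices are offered as a way to tune the test to the alternative. We ask how much power any such tuning can deliver.

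Call a test an **$N$-contrast test** if it rejects when
$$\max_{j\le N}\{\langle a_j,Y\rangle-c_j\}>0,$$
where the $a_j$ and $c_j$ may be random but are independent of $Y$. Gaussian residuals are independent of $Y$. The definition therefore allows studentization, estimated precision matrices and bootstrap critical values, at every sample size.

The answer rests on one principle. Suppose that $m$ standardized coordinates are expected to exceed a threshold under the null. An unrestricted test detects an excess of about $\sqrt m$ exceedances. For well-conditioned $\Sigma$ and i.i.d. symmetric signals, we show that $N$-contrast tests need an excess of about
$$\max\{\sqrt m,\ m/\log N\}$$
at some threshold. Up to subpolynomial factors, this excess also suffices when $\Sigma$ is known and the signals are at most logarithmic.

Earlier work found the detection boundary of all tests (Ingster, 1997; Donoho and Jin, 2004; Cai and Wu, 2014) and that of the coordinatewise maximum (Donoho and Jin, 2004; Arias-Castro et al., 2011; Li and Fithian, 2020). Recent Gaussian approximations for maxima allow arbitrary covariance (Chernozhukov et al., 2026; Lopes and Masini, 2026), but they concern calibration. We know of no earlier detection boundary that is optimized over all families of $N$ contrasts.

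The lower bounds come from splitting the rejection region into $N$ convex cells and controlling their Gaussian barycenters. The matching test is a polytope with random offsets that imitates a thresholded sum.

Section 2 states the results, Section 3 relates them to other work, and Section 4 discusses their scope. The tools and proofs are in the Appendix.

## 2. Main results

Throughout, $d\ge4$, $N\ge3$, $\ell=\log d$ and $Z_0\sim N(0,1)$. The letters $C,c$ denote positive absolute constants unless stated otherwise. Size and power include any randomization of the test. When $\theta$ is random, power is averaged over $\theta$.

### 2.1. General signal distributions

Let $\Omega=\Sigma^{-1}$ and $R_{ii'}=\Omega_{ii'}/\sqrt{\Omega_{ii}\Omega_{i'i'}}$. Let $\lambda\ge1$ be the operator norm of $R$. It is at most the condition number of $\Sigma$. Consider the alternative
$$\theta_i=\xi_i/\sqrt{\Omega_{ii}},\qquad \xi_1,\dots,\xi_d\ \text{i.i.d. with a symmetric law }\nu. \tag{2}$$
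Define the expected null count and the expected excess at threshold $t$ by
$$m_t=d\,P(|Z_0|>t),\qquad D(t)=d\,P(|\xi_1+Z_0|>t)-m_t .$$
Let $t_1\in[1,\sqrt{2\ell}\,]$ solve $m_{t_1}=1$, and set
$$\Delta_N(\nu)=\sup_{1\le t\le t_1}\frac{D(t)}{\max\{\sqrt{m_t},\ m_t/\log N\}} .$$

**Theorem 1.** *Let $\Gamma=\lambda\ell$.*

*(i) For every symmetric $\nu$ and every $N$-contrast test,*
$$\text{power}-\text{size}\le C\,\Gamma^{5/2}\Delta_N(\nu)+1/d .$$

*(ii) Suppose $\log N\ge\Gamma^9$. There is a randomized $N$-contrast test, depending only on $\Sigma$ and $N$, with size at most $C/\ell^2$ and the following property. Its power is at least $1-C/\ell^2$ for every symmetric $\nu$ on $[-\ell,\ell]$ with $\Delta_N(\nu)\ge\Gamma^{15}$.*

Part (i) holds more generally when the rejection region is a union of $N$ disjoint convex sets. In part (ii), one test adapts to all $\nu$. For any given $\nu$, averaging also yields a nonrandomized test with errors of the same order.

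### 2.2. Sparse alternatives

For $0<\beta<1$ and $r>0$, take
$$\nu=(1-\varepsilon)\delta_0+\tfrac\varepsilon2(\delta_\tau+\delta_{-\tau}),\qquad \varepsilon=d^{-\beta},\quad \tau=\sqrt{2r\ell}. \tag{3}$$
The Ingster–Donoho–Jin boundary is $r_{\rm IDJ}(\beta)=\beta-1/2$ for $1/2<\beta\le3/4$, and $r_{\rm IDJ}(\beta)=(1-\sqrt{1-\beta})^2$ for $\beta>3/4$. For $0\le\gamma\le1/2$ define
$$r^*(\beta,\gamma)=\begin{cases}\big(\sqrt{1-2\gamma}-\sqrt{1-\beta-\gamma}\,\big)_+^2,&\gamma\le 3/2-2\beta,\\[2pt] r_{\rm IDJ}(\beta),&\gamma>3/2-2\beta.\end{cases}$$

**Corollary 1.** *Assume (2) and (3), and let $d\to\infty$ with $\lambda=d^{o(1)}$.*

*(i) If $\log N\le d^{\gamma+o(1)}$ and $r<r^*(\beta,\gamma)$, every $N$-contrast test has power at most its size plus $o(1)$.*

*(ii) If $\gamma>0$, $\log N\ge d^{\gamma-o(1)}$ and $r>r^*(\beta,\gamma)$, the test of Theorem 1(ii) has size tending to 0 and power tending to 1.*

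The value $r^*(\beta,0)=(1-\sqrt{1-\beta})^2$ is the boundary of the plain maximum test for $\Sigma=I$. Thus polynomially many contrasts cannot improve on it, however they are chosen. For $1/2<\beta<3/4$, we have $r^*(\beta,\gamma)=r_{\rm IDJ}(\beta)$ exactly when $\gamma\ge3/2-2\beta$.

### 2.3. Dense alternatives

The next result has explicit constants and holds for every nonsingular $\Sigma$.

**Theorem 2.** *(i) Let $\theta=\Sigma^{1/2}x$, with $x$ uniform on the sphere of radius $\rho\le\sqrt d$. Every $N$-contrast test of size $\alpha>0$ has power at most $\alpha\,(N/\alpha)^{\rho^2/d}$.*

*(ii) Fix $\alpha\in(0,1)$. Suppose $N\to\infty$, $\log N=o(\sqrt d)$ and $\rho^2\log N/d\to h\in[0,\infty)$. Draw the $a_j$ independently from $N(0,\Omega)$, and use the common threshold that gives size $\alpha$. Then the power tends to $1-(1-\alpha)^{e^h}$, uniformly over $\theta^T\Omega\theta=\rho^2$.*

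In the regime of (ii), the bound in (i) tends to $\alpha e^h$, so the two parts agree to first order as $\alpha\to0$. The critical squared distance in this regime is $d/\log N$, against $\sqrt d$ for the chi-square test.

### 2.4. Bootstrap and Bonferroni calibration

The boundary can be reached by the test (1) itself.

**Theorem 3.** *Suppose the design is balanced, $\alpha\in(0,1)$ is fixed, and $(\log N)^2/n\to0$.*

*(i) For every $\Sigma$ and every fixed family of $N$ nonzero contrasts closed under sign change, the bootstrap test (1) has size tending to $\alpha$.*

*(ii) Suppose also that $d\to\infty$ and that $N$ and $\nu$ satisfy the conditions of Theorem 1(ii). There is a random family of this kind for which the bootstrap test has power tending to 1. The family does not depend on $\nu$, and depends on $\Sigma$ only up to a scalar.*

Under Corollary 1(ii) with $\log N\asymp d^\gamma$, it is enough that $n\gg d^{2\gamma}$. For $\gamma<1/2$ this allows $n\ll d$.

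One might hope to replace the bootstrap by a union bound and compensate with better contrasts. The next theorem shows that this can fail. The *Bonferroni bound* of a test is $\bar\alpha=\sum_jP_0(\langle a_j,Y\rangle>c_j)$, where $P_0$ is the null law.

**Theorem 4.** *Let $\Sigma=I$, assume (2) and (3), and let $d\to\infty$. Suppose*
$$\tfrac14\le\gamma<\min\{\beta,1-\beta\},\qquad \log N\le d^{\gamma+o(1)},\qquad r<\frac{(\beta-\gamma)^2}{2-4\gamma}.$$
*Then every $N$-contrast test has power at most $C\bar\alpha+o(1)$, where $C$ depends on $\beta,\gamma,r$.*

For $1/2<\beta<3/4$ and $\gamma<1-\beta$, the last fraction is strictly larger than $\beta-1/2$. Tests with $\bar\alpha\to0$ therefore need $\gamma\ge1-\beta$ to reach $r_{\rm IDJ}$, while bootstrap tests need only $\gamma\ge3/2-2\beta$.

For example, take $\beta=0.6$ and $\gamma=0.3$. The best bootstrap test has boundary $0.1$. Every Bonferroni test has boundary at least $0.1125$, and the plain maximum has boundary about $0.135$.

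## 3. Connection with other tests

### 3.1. Max-type tests

The two-sample tests of Cai et al. (2014) and Xue and Yao (2020) are $2p$-contrast tests. The test of Lin et al. (2021), with a fixed standardization exponent, uses at most $K^2p$ contrasts. Corollary 1(i) applies to all of them with $\gamma=0$.

The theory of Chakraborty and Sakhanenko (2023) requires $\log N=o(n^{1/3})$ at best. Suppose $d$ grows faster than every power of $n$ and $\lambda=d^{o(1)}$. Then every family covered by that theory has $\gamma=0$, and tuning cannot move the sparse boundary below $r^*(\beta,0)$.

### 3.2. Thresholding tests

For $\log N\ge\sqrt d$, the index $\Delta_N$ is a population version of higher criticism. Our construction uses the transformation $Y\mapsto\Omega Y$ of Hall and Jin (2010), and it imitates thresholded sums like those of Chen et al. (2019). Corollary 1 gives the exponent of $\log N$ needed to match the optimal boundary of such tests.

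### 3.3. Approximation by polytopes

Nazarov (2003) used random polytopes to study Gaussian perimeter. De et al. (2024) showed that Gaussian approximation of a Euclidean ball needs $2^{\Theta(\sqrt d)}$ facets. They also bounded the sensitivity of an $N$-facet polytope to dilation by $O(\log N)$, and used random subsets of coordinates to approximate $\ell_p$ balls. Theorem 2 and inequality (5) below are close relatives of those results. Theorem 1 needs a corresponding bound at every threshold, and a construction that matches it.

## 4. Discussion and conclusion

In the Gaussian models above, $\log N$ limits the relative precision with which a max-type test can measure a sum. This determines the sparse boundary, and for $\Sigma=I$ exact calibration strictly improves on the union bound in the range described after Theorem 4.

The results have several limits.

- The attaining contrasts need $\Sigma$ up to a scalar. They establish what is possible and are not a practical algorithm.
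- The powers of $\Gamma$ are not optimized.
- Theorem 4 is a lower bound only.
- Contrasts learned from the sample means, for example by sample splitting, fall outside the definition.

A characterization for arbitrary sets of alternatives remains open.

## Appendix A. Technical tools and the main inequality

Let $Z\sim N(0,I_d)$. Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and put $h_t(x)=(|x|-t)_+$. We use four known facts.

**(P)** Marginals of log-concave functions are log-concave (Prékopa, 1973).

**(H)** Let $B$ be convex with $P(Z\in B)>0$, and let $z=E[Z\mid Z\in B]$. Then $E[h(Z)\mid Z\in B]\le Eh(z+Z)$ for every convex $h$ (Hargé, 2004, Theorem 1.1).

**(V)** For Lipschitz $F$, $\operatorname{Var}F(Z)\le E|\nabla F(Z)|^2$. For differentiable convex $F$ and independent $\xi_i\in[-\ell,\ell]$, $\operatorname{Var}F(\xi)\le4\ell^2E|\nabla F(\xi)|^2$ (Boucheron et al., 2013, Theorems 3.20 and 3.17).

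**(G)** Let $g_S$ be finitely many i.i.d. standard Gumbel variables, and let $y_S$ be constants. Then $\max_S(y_S+g_S)-\log\sum_Se^{y_S}$ is standard Gumbel. The maximizer equals $S$ with probability proportional to $e^{y_S}$.

The rejection region of an $N$-contrast test is a union of $N$ disjoint convex sets: classify each point by the first inequality it violates.

**Lemma 1.** *Let $W$ be the disjoint union of convex sets $B_1,\dots,B_N$. Put $p_j=P(Z\in B_j)$ and $z_j=E[Z\mid Z\in B_j]$, omitting null sets. Then*
$$|z_j|^2\le2\log(1/p_j),\qquad P(Z+x\in W)\le\sum_jp_je^{\langle z_j,x\rangle}, \tag{4}$$
$$E\big[1_W(Z)(|Z|^2-d)\big]\le\sum_jp_j|z_j|^2\le2\log(N+1). \tag{5}$$

*Proof.* Jensen's inequality gives
$$e^{|z_j|^2}\le E[e^{\langle z_j,Z\rangle}\mid Z\in B_j]\le e^{|z_j|^2/2}/p_j .$$
By (P), the function $x\mapsto\log P(Z+x\in B_j)$ is concave. Its gradient at 0 is $z_j$, and it lies below its tangent there. This proves (4).

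For (5), apply (H) with $h=|\cdot|^2$. Then use $\sum_jp_j\log(1/p_j)\le\log(N+1)$. ∎

**Proposition 1.** *Let $W$ be as in Lemma 1. Let $v_1,\dots,v_d$ be unit vectors whose Gram matrix has operator norm $\lambda$. For every $I\subset\{1,\dots,d\}$ and $t\ge0$,*
$$\sum_{i\in I}\operatorname{Cov}\big(1_W(Z),h_t(\langle v_i,Z\rangle)\big)\le\min\big\{\lambda\log(N+1),\ \sqrt{\lambda m_t},\ d\,Eh_t(Z_0)\big\}.$$

*Proof.* The function $x\mapsto Eh_t(x+Z_0)$ is even, with second derivative $\phi(t-x)+\phi(t+x)\le1$. So (H) gives
$$E[h_t(\langle v_i,Z\rangle)\mid Z\in B_j]-Eh_t(Z_0)\le\langle v_i,z_j\rangle^2/2 .$$
Multiply by $p_j$ and sum over $i$ and $j$. The result is at most $\frac\lambda2\sum_jp_j|z_j|^2$, and (5) gives the first bound.

By (V), the variance of $\sum_{i\in I}h_t(\langle v_i,Z\rangle)$ is at most $\lambda m_t$. Cauchy–Schwarz gives the second bound. The third follows from $h_t\ge0$. ∎

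Finally, define
$$\omega_t(x)=P(|x+Z_0|>t)-P(|Z_0|>t)=2\phi(t)\int_0^{|x|}e^{-u^2/2}\sinh(tu)\,du .$$
Then $D(t)=d\,E\omega_t(\xi_1)$. The function $\omega_t$ is nonnegative and increasing in $|x|$. Since $\omega_t/\phi(t)$ increases with $t$,
$$\omega_u(x)\ge e^{-3/2}\omega_t(x)\qquad\text{for }1\le t\le u\le t+1/t. \tag{6}$$

## Appendix B. Proofs

Put $v_i=\Sigma^{-1/2}\mathbf e_i/\sqrt{\Omega_{ii}}$, where $\mathbf e_i$ is the $i$-th basis vector. These unit vectors have Gram matrix $R$. Under (2),
$$\Sigma^{-1/2}Y=Z+\sum_i\xi_iv_i .$$

**Proof of Theorem 1(i).** Condition on the contrasts and thresholds. Let $W$ be the rejection region for $\Sigma^{-1/2}Y$.

*Step 1: the one-coordinate likelihood ratio.* Set $f(x)=\int\cosh(ux)e^{-u^2/2}\nu(du)$. This function is even, $Ef(Z_0)=1$, and $f''$ is nonnegative and nondecreasing on $[0,\infty)$. Moreover,
$$f(x)=f(0)+\int_0^\infty f''(u)h_u(x)\,du. \tag{7}$$

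We have $D(t)=d\operatorname{Cov}(1\{|Z_0|>t\},f(Z_0))$. The covariance of this indicator with $h_u(Z_0)$ is nonnegative, since both increase with $|Z_0|$. For $u\ge t$ it equals $P(|Z_0|\le t)\,Eh_u(Z_0)$. Hence, for $t\ge1$,
$$d\int_t^\infty f''(u)\,Eh_u(Z_0)\,du\le2D(t). \tag{8}$$
Also $\int_t^\infty Eh_u(Z_0)\,du=\frac12Eh_t(Z_0)^2\ge c\,P(|Z_0|>t)/t^2$. Monotonicity of $f''$ now gives $f''(t)\le Ct^2D(t)/m_t$. Therefore
$$f''(t)\min\{\log N,\sqrt{m_t}\}\le C\ell\,\Delta_N\qquad(0\le t\le t_1).$$
For $t<1$, this uses $f''(t)\le f''(1)$ and $m_t\le4m_1$.

Insert (7) into Proposition 1. Use its first two bounds on $[0,t_1]$. Beyond $t_1$, use its third bound, together with (8) and $D(t_1)\le\Delta_N$. For every translate $W'$ of $W$ and every $I$, we obtain
$$\sum_{i\in I}\operatorname{Cov}\big(1_{W'}(Z),f(\langle v_i,Z\rangle)\big)\le M:=C\lambda\ell^{3/2}\Delta_N. \tag{9}$$

*Step 2: interpolation.* Let $\chi_i$ be independent Bernoulli$(s)$ variables. Put $X=\sum_i\chi_i\xi_iv_i$ and $\Pi(s)=P(Z+X\in W)$. Then $\Pi(0)$ is the size and $\Pi(1)$ is the power.

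Switching $\chi_i$ from 0 to 1 has the same effect as multiplying the density of $Z$ by $f(\langle v_i,Z\rangle)$. Differentiating the product measure therefore gives
$$\Pi'(s)=\frac1{1-s}\,E\sum_{i:\chi_i=0}\operatorname{Cov}_Z\big(1_{W-X}(Z),f(\langle v_i,Z\rangle)\big)\le\frac M{1-s},$$
by (9). Integrate up to $s=1-d^{-2}$, and note that $\Pi(1)-\Pi(1-d^{-2})\le1/d$. This gives $\Pi(1)-\Pi(0)\le2\ell M+1/d$. ∎

**Proof of Theorem 1(ii).** We may assume that $d$ exceeds a large absolute constant. Put $U_i=(\Omega Y)_i/\sqrt{\Omega_{ii}}$. Given $\xi$, we have $U\sim N(R\xi,R)$. Define
$$H=\frac{\log N}{\Gamma^9},\qquad s_t=\max\Big\{\sqrt{m_t},\frac{m_t}H\Big\},\qquad b=10\sqrt\lambda\,\ell^{3/2},\qquad J=\lceil\ell^2(H+\Gamma^5)\rceil .$$

*Step 1: construction.* Let $t$ range over $t_1$ and the points $1,\,1+1/t_1,\,1+2/t_1,\dots$ below $t_1$. For each $t$, let $\eta$ range over the powers of two in $[1/d,\,1/(2s_t)]$. There are at most $C\ell^2$ pairs $(t,\eta)$.

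Fix a pair. For $S\subset\{1,\dots,d\}$, put $w_S=\eta^{|S|}(1-\eta)^{d-|S|}$, and draw independent standard Gumbel variables $g_S$. Define
$$T_{t,\eta}=\max_S\Big\{\log w_S+g_S+\max_{I\subset S,\,|I|\le J}\ \sum_{i\in I}\frac{|U_i|-t}b\Big\},$$
where $I$ may be empty. Put
$$\psi(u)=\log\big(1-\eta+\eta e^{h_t(u)/b}\big),\qquad \Lambda=\sum_i\psi(U_i).$$
The test rejects if $T_{t,\eta}>E_0\Lambda+\ell^2$ for some pair, where $E_0$ is the null expectation.

Maximize first over $S\supset I$. This shows that $T_{t,\eta}$ is a maximum of affine functions of $Y$, one for each set $I$ with a choice of signs. There are at most $(2d+1)^J$ of them. The logarithm of the total number of contrasts is thus at most $C\ell^3(H+\Gamma^5)\le\Gamma^9H=\log N$.

Let $\widetilde T\ge T_{t,\eta}$ be the same statistic without the restriction $|I|\le J$. By (G), given $U$, the difference $\widetilde T-\Lambda$ is standard Gumbel. The maximizing $S$ contains $i$ with probability $\eta e^{h_t(U_i)/b}/(1-\eta+\eta e^{h_t(U_i)/b})$. Let $\pi_i$ be this probability multiplied by $1\{|U_i|>t\}$.

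The two statistics agree if the maximizing $S$ contains at most $J$ indices with $|U_i|>t$. Markov's inequality gives
$$P(T_{t,\eta}\ne\widetilde T)\le J^{-1}E\sum_i\pi_i. \tag{10}$$

*Step 2: moments.* Let $\nu$ be any symmetric law on $[-\ell,\ell]$, possibly $\delta_0$. Since $\sum_{i'}R_{ii'}^2\le\lambda$, each $U_i$ is sub-Gaussian with variance proxy $2\lambda\ell^2$. Hence $P(|U_i|>b)\le2d^{-25}$. We always have $\pi_i\le1$, and $\pi_i\le e\eta$ when $|U_i|\le b$.

Let $\bar D=\sum_iE\omega_t((R\xi)_i)$. The expected number of exceedances of $t$ is $m_t+\bar D\ge1$. Since $\eta\ge1/d$,
$$E\sum_i\pi_i\le3\eta(m_t+\bar D),\qquad E\sum_i\pi_i^2\le8\eta^2(m_t+\bar D). \tag{11}$$
The function $\Lambda$ is convex in $U$, and $|\partial_i\Lambda|=\pi_i/b$ almost everywhere. Apply (V) first to the Gaussian noise and then to $\xi$. This gives
$$\operatorname{Var}\Lambda\le(\lambda+4\ell^2\lambda^2)\,b^{-2}E\sum_i\pi_i^2\le\lambda\eta^2(m_t+\bar D)/\ell. \tag{12}$$
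Under the null only the Gaussian term is needed. As $\eta^2m_t\le1$, it gives $\operatorname{Var}_0\Lambda\le1$.

*Step 3: size.* Chebyshev's inequality and the Gumbel tail show that each pair rejects under the null with probability at most $4/\ell^4+e^{-\ell^2/2}$. The size is therefore at most $C/\ell^2$.

*Step 4: power.* If $\Delta_N\ge\Gamma^{15}$, then $\sup_tD(t)/s_t\ge\Gamma^6$. By (6) and the monotonicity of $s_t$, some grid point has $D(t)\ge c\,\Gamma^6s_t$.

The variable $(R\xi)_i-\xi_i$ is symmetric and independent of $\xi_i$. Given $\xi_i$, we thus have $|(R\xi)_i|\ge|\xi_i|$ with probability at least $1/2$. Hence $\bar D\ge D(t)/2\ge4\Gamma^5s_t$. Since also $\bar D\le d$, one of the allowed values of $\eta$ satisfies
$$\Gamma^5\le\eta\bar D<2\Gamma^5 .$$

For this pair, $\psi'\ge\eta/b$ on $(t,\infty)$. Using (6) again,
$$E\Lambda-E_0\Lambda=\sum_i\int_t^\infty\psi'(u)\,E\omega_u((R\xi)_i)\,du\ge\frac{e^{-3/2}\eta\bar D}{bt}\ge c\lambda^{9/2}\ell^3 .$$
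By (12), $\operatorname{Var}\Lambda\le3\lambda^6\ell^4$. So $\Lambda\ge E_0\Lambda+2\ell^2$ with probability at least $1-C/\ell^2$.

The Gumbel term exceeds $-\ell^2$ except with probability $\exp(-e^{\ell^2})$. Finally, $\eta m_t\le H$, so (10) and (11) give
$$P(T_{t,\eta}\ne\widetilde T)\le3(H+2\Gamma^5)/J\le6/\ell^2 .$$
The pair therefore rejects with probability at least $1-C/\ell^2$. ∎

**Proof of Corollary 1.** Since $\Delta_N$ increases with $N$, it suffices to evaluate it when $\log N=d^{\gamma+o(1)}$. Write $t=\sqrt{2q\ell}$. Uniformly on $[1,t_1]$, we have $\omega_t(\tau)\asymp\bar\Phi(t-\tau)$, and so
$$m_t=d^{1-q+o(1)},\qquad D(t)=d^{1-\beta-(\sqrt q-\sqrt r)_+^2+o(1)} .$$
Thus $\Delta_N=d^{\zeta(r)+o(1)}$, where
$$\zeta(r)=\max_{0\le q\le1}\Big\{q-\beta-(\sqrt q-\sqrt r)_+^2+\min\Big(\gamma,\frac{1-q}2\Big)\Big\}.$$
The expression in braces is nondecreasing for $q\le q_0:=1-2\gamma$. On $[q_0,1]$ it is maximized at the point nearest to $4r$. Hence
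$$\zeta(r)=\begin{cases}1-\beta-\gamma-(\sqrt{q_0}-\sqrt r)^2,& r\le q_0/4,\\ 1/2-\beta+r,& q_0/4\le r\le1/4,\\ 1-\beta-(1-\sqrt r)_+^2,& r\ge1/4.\end{cases}$$
This function is continuous and strictly increasing on $[0,1]$, with $\zeta(0)=\gamma-\beta$. It equals $1-\beta>0$ for $r\ge1$. Solving $\zeta(r)=0$ shows that $\zeta(r)<0$ for $r<r^*$ and $\zeta(r)>0$ for $r>r^*$. Since $\Gamma=d^{o(1)}$, Theorem 1 applies in both cases. ∎

**Proof of Theorem 2.** (i) The uniform law on the sphere satisfies $Ee^{\langle z,x\rangle}\le e^{\rho^2|z|^2/(2d)}$. By (4) and concavity, the power of a nonrandomized test is at most
$$\sum_jp_j^{1-\rho^2/d}\le N(\alpha/N)^{1-\rho^2/d}.$$
This bound is concave in $\alpha$, so it also holds for randomized tests.

(ii) The statistic has the law of $(Y^T\Omega Y)^{1/2}M_N$, where $M_N$ is an independent maximum of $N$ standard normal variables. There are constants $b_N$, with $b_N^2\sim2\log N$, such that $b_N^2\log(M_N/b_N)$ converges to the standard Gumbel law.

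Also $Y^T\Omega Y=d+\rho^2+O_P(\sqrt d)$, so $\frac12b_N^2\log(Y^T\Omega Y/d)\to h$ in probability. The normalized statistic is thus asymptotically Gumbel shifted by $h$, which gives the stated limit. ∎

**Proof of Theorem 3.** For $u>0$, let $F(u)=P_0(T_n\le u)$, and let $\hat F(u)$ be the conditional distribution function of $T_n^e$.

The derivative of $P(sZ\in W)$ with respect to $\log s^2$ is $\frac12E[1_{W/s}(Z)(|Z|^2-d)]$. By (5) and the monotonicity of $F$,
$$|F(u/s)-F(u)|\le|\log s^2|\,\log(N+1).$$
Given $e$, the bootstrap sum in (1) has law $N(0,s^2\Sigma)$, where $s^2=n^{-1}\sum_i(e_i-\bar e)^2$. This holds whatever the value of $\theta$. Therefore
$$|E\hat F(u)-F(u)|\le C\log(N+1)/\sqrt n .$$

Take an independent copy $e'$ of $e$. Given $(e,e')$, the two bootstrap sums, divided by their scales, are jointly Gaussian with marginal covariance $\Sigma$ and cross-covariance $\varrho\Sigma$. Here $\varrho$ is the sample correlation of $e$ and $e'$. By the Hermite expansion, an indicator of the first sum and an indicator of the second have covariance at most $|\varrho|$. Consequently
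$$\operatorname{Var}\hat F(u)\le E|\varrho|\le(n-1)^{-1/2}.$$
So $E(\hat F(u)-F(u))^2\to0$, uniformly over $u$, $\Sigma$ and the contrasts.

(i) The function $F$ is continuous and $F(0)=0$. For each small $\delta>0$, apply the last conclusion at the $(1-\alpha\pm\delta)$-quantiles of $F$. With probability tending to 1, $Q_\alpha$ lies between them. Hence the size tends to $\alpha$.

(ii) The acceptance region in Theorem 1(ii) is a polytope symmetric about 0. With probability at least $1-C/\ell$ over the Gumbel variables, its null probability is at least $1-1/\ell$. It then contains 0 in its interior. Rescaling its inequalities writes it as $\{T_n\le1\}$ for a family closed under sign change. On the complementary event, use any such family.

Since $F(1)\to1$, we have $Q_\alpha\le1$ with probability tending to 1. Since also $P(T_n>1)\to1$, the power tends to 1. The bootstrap test is unchanged when the data are multiplied by a positive scalar, so $\Sigma$ is needed only up to that scalar. ∎

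**Proof of Theorem 4.** Choose $a\in(0,1)$ so that $r'=r/(1-a^2)$ still satisfies the assumed inequality. Write
$$Y=\sqrt{1-a^2}\,Y'+aZ'',\qquad Y'=\xi'+Z',$$
with independent standard Gaussian vectors $Z',Z''$. The coordinates of $\xi'$ follow (3) with $r'$ in place of $r$. From now on $\tau=\sqrt{2r'\ell}$. Put
$$\vartheta=\sqrt{1/2-\gamma},\qquad s=\vartheta\sqrt{2\ell},\qquad 2\kappa=\beta-\gamma-2\vartheta\sqrt{r'} .$$
The assumptions give $\kappa>0$, $\vartheta\le1/2$ and $\tau<s$. Define $v(y)=d^{-1/2-2\vartheta^2-\kappa}\cosh(sy)$. Direct calculation gives
$$\bar v:=Ev(Z_0)=d^{-1+\gamma-\kappa},\qquad Ev(Z_0)^2\le d^{-1-2\kappa},\qquad \varepsilon\cosh(s\tau)\le d^{-\gamma-2\kappa}.$$
In particular, $\varepsilon\bar v\le\varepsilon Ev(Z_0+\tau)=\varepsilon\bar v\cosh(s\tau)\le d^{-1-3\kappa}$.

*Step 1: a typical event.* Let $\mathcal E=\{\sum_iv(Y_i')\le d\bar v+1\}$. This sum is at most $\sum_iv(Z_i')+\sum_{i:\xi_i'\ne0}v(Y_i')$. The first term has mean $d\bar v$ and variance $o(1)$. The second is nonnegative with mean $o(1)$. Thus $P(\mathcal E)\to1$.

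*Step 2: an exponential moment.* Let $f_1(y)=e^{-\tau^2/2}\cosh(\tau y)$, and define
$$\Psi(x)=e^{-x^2/2}Ee^{xY_1'-v(Y_1')}=E\big[\big((1-\varepsilon+\varepsilon f_1)e^{-v}\big)(Z_0+x)\big].$$
We claim that, for large $d$ and all real $x$,
$$\Psi(x)\le\exp\big(-\bar v+2d^{-1-2\kappa}+x^2d^{-\gamma-\kappa}\big). \tag{13}$$

Suppose first that $|x|\le s$. Since $v$ increases with $|y|$,
$$Ee^{-v(Z_0+x)}\le Ee^{-v(Z_0)}\le1-\bar v+d^{-1-2\kappa}.$$
Also $Ef_1(Z_0+x)=\cosh(\tau x)$, and
$$\varepsilon(\cosh(\tau x)-1)\le\varepsilon\tau^2x^2\cosh(\tau s)\le x^2d^{-\gamma-\kappa}.$$
These bounds and $\varepsilon\bar v\le d^{-1-3\kappa}$ prove (13) in this range.

Now suppose that $|x|\ge s$. Then $\Psi(x)\le1+Ek(Z_0+x)$, where
$$k=e^{-v}\{\varepsilon f_1-(e^v-1)\}.$$
Since $s>\tau$, the ratio $(e^v-1)/f_1$ increases to infinity with $|y|$. So there is $y_0\ge0$ such that $k(y)\ge0$ for $|y|<y_0$ and $k(y)\le0$ for $|y|>y_0$. The ratio $\cosh(xy)/\cosh(sy)$ is nondecreasing in $|y|$. Hence
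$$E[k(Z_0)\cosh(xZ_0)]\le\frac{\cosh(xy_0)}{\cosh(sy_0)}\,E[k(Z_0)\cosh(sZ_0)].$$
Because $Ek(Z_0+x)=e^{-x^2/2}E[k(Z_0)\cosh(xZ_0)]$, it is enough to show that $Ek(Z_0+s)\le0$.

On $[2s-1,2s]$ we have $v\le1$, since $\vartheta\le1/2$. On that interval $1-e^{-v}\ge v/2$. Using the identity $e^{sy}\phi(y-s)=e^{3s^2/2}\phi(y-2s)$, we get
$$Ek(Z_0+s)\le\varepsilon\cosh(s\tau)-E[1-e^{-v(Z_0+s)}]\le d^{-\gamma-2\kappa}-c\,d^{-\gamma-\kappa}<0 .$$
Thus $\Psi(x)\le1$. As $\bar v\le x^2d^{-\gamma-\kappa}$ in this range, (13) follows.

Multiplying (13) over the coordinates gives, for all $x\in\mathbb R^d$,
$$E\big[1_{\mathcal E}e^{\langle x,Y'\rangle}\big]\le C\exp\big(|x|^2/2+|x|^2d^{-\gamma-\kappa}\big). \tag{14}$$

*Step 3: half-spaces.* For real $z$ and $w\ge0$,
$$\bar\Phi(z)\le C(1+w)^{-1}e^{w^2/2-wz}.$$
For $z\ge0$, this follows from $\bar\Phi(z)\le Ce^{-z^2/2}/(1+z)$ and $(1+w)/(1+z)\le1+|w-z|$. For $z<0$ it is immediate.

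Let $u$ be a unit vector and let $1\le t\le t_*:=\sqrt{2\log(Nd)}$. Then $t^2d^{-\gamma-\kappa}=o(1)$. Condition on $Y'$, apply the last inequality with $w=at$, and use (14):
$$P(\mathcal E,\ \langle u,Y\rangle>t)\le\frac C{at}\,e^{a^2t^2/2-t^2}\,E\big[1_{\mathcal E}e^{t\sqrt{1-a^2}\langle u,Y'\rangle}\big]\le\frac Ca\,\bar\Phi(t).$$
The final bound is trivial for $t<1$. For $t>t_*$, the probability is at most its value at $t_*$, and hence at most $C/(aNd)$.

Sum over the $N$ half-spaces and average over any randomization. The power is at most $P(\mathcal E^c)+(C/a)(\bar\alpha+1/d)$. ∎
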